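\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\W}{W}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-free algorithms for optimal transport between strongly log-concave distributions via alternating F\"ollmer processes}
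\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of quadratic optimal transport between two distributions on $\R^d$ that are given through the gradients of their log-densities. When both are strongly log-concave and log-smooth with condition number $\kappa$, we show that the curse of dimensionality can be avoided.
(i) The entropic optimal plan, or static Schr\"odinger bridge, with regularization $h$ can be sampled to 2-Wasserstein error $\varepsilon\sqrt d$ from one source sample and $(\kappa/(h\varepsilon))^{O(\kappa\log(\kappa/h))}$ gradient evaluations. For fixed $\kappa$ and $h$, this takes polynomial time at every inverse polynomial accuracy.
(ii) The Brenier map can be evaluated to $L^2$ error $\varepsilon\sqrt d$ with $\exp(O(\kappa\log^2(\kappa/\varepsilon)))$ gradient evaluations. For fixed $\kappa$, the running time is linear in $d$ at fixed accuracy per coordinate, and quasi-polynomial at every inverse polynomial accuracy.
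(iii) The same bound holds for the 2-Wasserstein distance itself.
The proofs represent the Gibbs sampler of the entropic plan by a sequence of F\"ollmer processes. This gives a fixed-point equation in which the unknown Schr\"odinger potentials do not appear, and whose contraction factor depends on neither $d$ nor $h$.

\medskip
\noindent\textit{Keywords}: Brenier map, curse of dimensionality, F\"ollmer process, log-concave distribution, multilevel Picard approximation, Schr\"odinger bridge.
\end{abstract}

\section{Introduction}

Optimal transport and its entropic regularization are standard tools for comparing and coupling distributions in machine learning \cite{Cut13,PC19}. They are used, for example, to move a prior to a posterior \cite{EM12} and to build generative models between two given distributions \cite{DTHD21}. In these applications the dimension $d$ is large.

For a single distribution, high dimension is not a computational obstacle under log-concavity: a smooth, strongly log-concave distribution can be sampled in polynomial time from the gradient of its log-density \cite{DCWY19}. We ask the corresponding question for a pair.
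\begin{quote}
Given the gradients of two such log-densities, can optimal transport between them be computed to any prescribed accuracy without a cost exponential in $d$?
\end{quote}
This is the log-concave case of a question of Beigi, Etesami, Mahmoody and Najafi \cite{BEMN25}, who ask for transports of small or optimal cost that can be evaluated in time polynomial in the dimension.

To our knowledge, no available method answers it. The algorithm of \cite{BEMN25} has a product source and attains the cost of the Knothe--Rosenblatt coupling, which is in general not optimal. The flow map of a diffusion model was conjectured to be optimal \cite{KRCO23}, but it is not \cite{LS22}. Estimators based on samples do converge to the optimum, but their guarantees are exponential in $d$ in our setting. This is so for the Brenier map \cite{HR21} and also for entropic transport \cite{MN19,RS25}. The method of \cite{VMRBV21} has a rate whose exponent does not depend on $d$, but it needs a number of derivatives proportional to $d$, and its constants may be exponential in $d$. Finally, Sinkhorn's algorithm converges geometrically for log-concave marginals \cite{CDV24,CCGT24}. Each of its iterations, however, updates a function on all of $\R^d$, so these results do not bound the running time.

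We give an algorithm whose number of gradient evaluations depends only on the condition number, the regularization and the accuracy per coordinate. It has three consequences. First, for fixed condition number and regularization, the entropic optimal plan can be sampled in time polynomial in $d$ and the inverse accuracy (Theorem~\ref{thm:ent}). Second, the exponent of this polynomial grows only logarithmically as the regularization vanishes, so the Brenier map can be evaluated in quasi-polynomial time (Theorem~\ref{thm:map}). Third, the 2-Wasserstein distance can be estimated at the same cost (Corollary~\ref{cor:dist}). Only two derivatives of the log-densities are assumed.

Our approach does not approximate the Schr\"odinger potentials as functions. We consider the Markov chain that moves back and forth between the two marginals according to the entropic plan, and realize each step by a F\"ollmer process. The martingale property of the F\"ollmer drift is then used twice. First, it expresses the drift as the conditional expectation of an alternating sum of future values of the two known gradients. The trajectory therefore solves a closed equation. Second, it gives an energy inequality which shows that this equation is a contraction in $L^2$, however small the regularization is. We solve the equation by the multilevel Picard method of \cite{EHJK21,HJKNW20}.

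Section~\ref{sec:setting} describes the problem and the algorithm, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs}, apart from three auxiliary lemmas, whose proofs are in Appendix~\ref{sec:app}.

\paragraph{Notation}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, and $\|\xi\|_2:=(\E|\xi|^2)^{1/2}$ for a random vector $\xi$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The set of couplings of $P$ and $Q$ is $\Pi(P,Q)$, and
\[
\W_2(P,Q)^2:=\min_{\pi\in\Pi(P,Q)}\int|x-y|^2\,\pi(\mathrm dx\,\mathrm dy).
\]
The Kullback--Leibler divergence is denoted by $\KL$. The letter $C$ stands for a universal constant whose value may change between occurrences.

\section{Setting}\label{sec:setting}

Let $P$ and $Q$ be distributions on $\R^d$ with densities proportional to $e^{-V_0}$ and $e^{-V_1}$. For an integer $n\geq0$, we put $V_n:=V_0$ if $n$ is even and $V_n:=V_1$ if $n$ is odd. We impose the following condition.
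\begin{enumerate}[label={[A]}]
\item\label{A} The functions $V_0$ and $V_1$ are $C^2$, and there is a constant $\kappa\geq2$ such that, for $i=0,1$,
\[
I_d\preceq\nabla^2V_i(x)\preceq\kappa I_d\quad\text{for all }x\in\R^d,\qquad|\nabla V_i(0)|\leq\sqrt d.
\]
\end{enumerate}

The \emph{Brenier map} $T$ is the gradient of a convex function that pushes $P$ forward to $Q$. For $X\sim P$, the pair $(X,T(X))$ is the unique optimal coupling \cite{Bre91}. For $h\in(0,1]$, the \emph{entropic optimal plan} $\pi_h$ is the unique minimizer of
\[
\frac12\int|x-y|^2\,\pi(\mathrm dx\,\mathrm dy)+h\KL(\pi\mid P\otimes Q),\qquad\pi\in\Pi(P,Q).
\]
Joining $(X,Y)\sim\pi_h$ by a Brownian bridge with variance parameter $h$ gives the dynamic Schr\"odinger bridge from $P$ to $Q$.

The substance of \ref{A} is that each potential has condition number at most $\kappa$. Indeed, translating or dilating one marginal transforms $T$ and $\pi_h$ in the same way, with a rescaling of $h$ in the case of a dilation. A suitable origin for each marginal is found by gradient descent.

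\begin{example}[Prior to posterior]
In Bayesian logistic regression with a standard normal prior and signed covariates $a_j$, we have $V_0(x)=|x|^2/2$ and $V_1(x)=|x|^2/2+\sum_j\log(1+e^{-\ip{a_j}{x}})$. After translating the posterior, \ref{A} holds with $\kappa=2+\frac14\|\sum_ja_ja_j^\top\|_{\mathrm{op}}$.
\end{example}

\subsection{Computational model}

An algorithm receives $\kappa$ and a point $X\sim P$, and may evaluate $\nabla V_0$ and $\nabla V_1$ at points of its choice. Its task is to output a partner for $X$. We count gradient evaluations separately from other operations. An arithmetic operation or comparison on real numbers, and a draw of a scalar Gaussian, uniform or geometric variable, each have unit cost.

\subsection{The algorithm}\label{sec:alg}

Define $\theta\in(0,1)$ and $\gamma>0$ by
\begin{equation}\label{eq:theta}
\frac1\theta-\theta=\kappa h,\qquad\gamma:=\frac{\theta h}{(1-\theta)^2}.
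\end{equation}
For $n\geq1$, $x,z\in\R^d$ and a continuous path $w:[0,\infty)\to\R^d$, set
\begin{equation}\label{eq:FG}
F_n(z):=\nabla V_n(z)-\kappa z,\qquad
G_n(x,w):=\theta^nx+\sqrt{\theta h}\sum_{j=1}^n\theta^{n-j}(w_j-w_{j-1}).
\end{equation}
Given a second path $w'$ starting at $0$ and a time $t\geq0$, let $w\oplus_tw'$ be the path equal to $w_s$ for $s\leq t$ and to $w_t+w'_{s-t}$ for $s>t$.

Fix an integer $M\geq4$. We define a randomized procedure $U_k(n,x,w)$ by recursion on $k$. Put $U_0:=0$, and for $k\geq1$ put
\begin{equation}\label{eq:alg}
U_k(n,x,w):=G_n(x,w)-\sum_{l=0}^{k-1}\frac1{M^{k-l}}\sum_{i=1}^{M^{k-l}}D_{l,i}.
\end{equation}
Each term $D_{l,i}$ is computed as follows, with fresh randomness.
\begin{enumerate}
\item Draw independent $\alpha,\beta,u,B'$, where $\Pr(\alpha=j)=\Pr(\beta=j)=(1-\theta)\theta^j$ for $j\geq0$, $u$ is uniform on $[0,1]$, and $B'$ is a standard Brownian motion in $\R^d$.
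\item If $\alpha\geq n$, set $D_{l,i}:=0$. Otherwise, let $m:=n-\alpha+\beta$ and $\tilde w:=w\oplus_{n-\alpha-1+u}B'$, and set
\[
D_{l,i}:=\gamma(-1)^\beta\Bigl\{F_m\bigl(U_l(m,x,\tilde w)\bigr)-F_m\bigl(U_{l-1}(m,x,\tilde w)\bigr)\Bigr\}.
\]
The two recursive calls use independent randomness. The second term in braces is omitted when $l=0$.
\end{enumerate}
On input $X$, the algorithm with depth $K$ draws a standard Brownian motion $B$ independent of $X$ and returns
\[
\hat Y:=U_K(1,X,B).
\]
The Brownian paths are read at finitely many times only, so they can be simulated exactly; see Lemma~\ref{lem:cost}.

\section{Main results}\label{sec:main}

We begin with the entropic plan.

\begin{theorem}\label{thm:ent}
Assume \ref{A}, and let $h,\varepsilon\in(0,1]$. Run the algorithm on $X\sim P$ with
\[
M=\Bigl\lceil\frac{640\kappa}{h^2}\Bigr\rceil,\qquad K=\Bigl\lceil2\kappa\log\frac{8\kappa}{h\varepsilon^2}\Bigr\rceil.
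\]
Then there is a random vector $Y$ on the same probability space such that
\[
(X,Y)\sim\pi_h\qquad\text{and}\qquad\|\hat Y-Y\|_2\leq\varepsilon\sqrt d.
\]
The number of gradient evaluations is at most
\begin{equation}\label{eq:N}
N:=(3M)^K\leq\Bigl(\frac{\kappa}{h\varepsilon}\Bigr)^{C\kappa\log(\kappa/h)},
\end{equation}
and they can be made in $K$ parallel rounds. The expected number of other operations is at most $CdN^3$.
\end{theorem}

\begin{proof}
See Section~\ref{pr:ent}.
\end{proof}

Taking $\varepsilon=\delta/\sqrt d$ with $\delta\in(0,1]$, we obtain a pair whose law is within $\delta$ of $\pi_h$ in $\W_2$. For fixed $\kappa$ and $h$, the total cost is polynomial in $d/\delta$.

\begin{remark}[Comparison with Sinkhorn's algorithm]
The convergence rates in \cite{CDV24,CCGT24} give a number of Sinkhorn iterations that grows polynomially in $1/h$. Each iterate is an integral involving the previous one, so its evaluation by nested Monte Carlo has a cost exponential in the number of iterations. Our algorithm is nested too, but its depth $K$ is logarithmic in $1/h$. This is what allows us to remove the regularization.
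\end{remark}

\begin{theorem}\label{thm:map}
Assume \ref{A}, and let $\varepsilon\in(0,1]$. Run the algorithm of Theorem~\ref{thm:ent} with $h=\varepsilon^2/(8\sqrt\kappa)$ and accuracy $\varepsilon/2$. Then
\[
\|\hat Y-T(X)\|_2\leq\varepsilon\sqrt d.
\]
The number of gradient evaluations is at most $\exp(C\kappa\log^2(\kappa/\varepsilon))$, and the expected number of other operations is at most $d\exp(C\kappa\log^2(\kappa/\varepsilon))$.
\end{theorem}

\begin{proof}
See Section~\ref{pr:map}.
\end{proof}

For fixed $\kappa$, the cost is linear in $d$ when $\varepsilon$ is fixed. It remains polynomial in $d$ down to $\varepsilon=e^{-\sqrt{\log d}}$. Absolute error $\delta\leq1/2$ costs $(d/\delta)^{O(\log(d/\delta))}$.

\begin{corollary}[Wasserstein distance]\label{cor:dist}
In the setting of Theorem~\ref{thm:map}, let $(X_j,\hat Y_j)$, $j=1,\dots,J$, be independent runs, where $J=\lceil8\kappa/(\varepsilon^2d)\rceil$. Then $\hat W:=(J^{-1}\sum_j|X_j-\hat Y_j|^2)^{1/2}$ satisfies
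\[
\|\hat W-\W_2(P,Q)\|_2\leq2\varepsilon\sqrt d.
\]
\end{corollary}

\begin{proof}
See Section~\ref{pr:dist}.
\end{proof}

If samples from $P$ are not supplied, they can be generated from $\nabla V_0$ in polynomial time, up to a small total variation error \cite{DCWY19}. This changes the probability of any event by at most the sum of those errors. Hence, for fixed $\kappa$, the two gradients alone suffice to estimate $\W_2(P,Q)$ to any inverse polynomial accuracy in quasi-polynomial time, with probability at least $2/3$.

\begin{remark}[Gradients and samples]
When $P$ is standard normal, an approximation of $T$ in $L^2(P)$ gives an approximation of $Q$ in $\W_2$ with no larger error. Baliga \cite{Bal26} shows that, for large $m\leq d$, learning a nearly Gaussian, strongly log-concave law to squared Wasserstein error $d/m^3$ requires $\binom{d+m}{m}^{\Omega(1)}$ samples. In contrast, the number of gradients that Theorem~\ref{thm:map} uses for this error is quasi-polynomial in $m$ and independent of $d$.
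\end{remark}

\begin{remark}[Multilevel Picard approximation]
The telescoping scheme \eqref{eq:alg} and its bias--variance analysis come from the work on semilinear parabolic equations in \cite{EHJK21,HJKNW20}; see \cite{GJW19} for an abstract version. Those results do not apply directly here, since the Brenier potential solves the fully nonlinear Monge--Amp\`ere equation. Our contribution is the equation to which the scheme is applied (Proposition~\ref{prop:fixed}) and its contraction property (Proposition~\ref{prop:norm}).
\end{remark}

\begin{remark}[Limitations]
Theorem~\ref{thm:map} is quasi-polynomial, not polynomial, in $1/\varepsilon$. All our exponents grow with $\kappa$, so the bounds are quasi-polynomial in $d$ only when $\kappa$ is at most polylogarithmic in $d$. We do not know whether either limitation is necessary.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

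We assume \ref{A} throughout. Let $X\sim P$, and let $B$ be an independent standard Brownian motion. We write $\cF_t$ for the completion of $\sigma(X,B_s:s\leq t)$ and $\E_t:=\E[\,\cdot\mid\cF_t]$. For $n\geq1$, define an operator on square-integrable random vectors by
\[
A_n:=\int_{n-1}^n\E_t\dd t.
\]
Since $A_n$ is an average of orthogonal projections, it is self-adjoint with spectrum in $[0,1]$. It fixes every $\cF_{n-1}$-measurable vector, and $A_n\E_n=A_n$.

Put $\omega:=\theta^{1/\kappa}$. Let $\cH$ be the Hilbert space of sequences $v=(v_n)_{n\geq1}$ of random vectors in $\R^d$ such that $v_n$ is $\cF_n$-measurable and
\[
\|v\|_\cH^2:=\sum_{n\geq1}\omega^{n-1}\E|v_n|^2<\infty.
\]
For $v\in\cH$, set $F(v):=(F_n(v_n))_{n\geq1}$. The Jacobian of $F_n$ is symmetric with eigenvalues in $[1-\kappa,0]$. Hence $F$ maps $\cH$ to itself, and
\begin{equation}\label{eq:lip}
\|F(v)-F(v')\|_\cH\leq(\kappa-1)\|v-v'\|_\cH.
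\end{equation}
We also write $G:=(G_n(X,B))_{n\geq1}$. This sequence is bounded in $L^2$, so it belongs to $\cH$.

We will use the following bounds on the parameters:
\begin{equation}\label{eq:par}
\omega\geq\sqrt\theta,\qquad\omega^{-1/2}-\omega^{1/2}\leq\frac h2,\qquad\frac1{1-\theta}\leq\frac2h,\qquad\frac1{1-\omega}\leq\frac{2\kappa}h,\qquad\kappa\gamma\leq\frac4h.
\end{equation}
The first holds because $\kappa\geq2$. For the second, write $\theta=e^{-s}$, so that $2\sinh s=\kappa h$. Convexity gives $2\sinh(s/(2\kappa))\leq(\sinh s)/\kappa=h/2$. For the third, $\kappa h\theta=1-\theta^2\leq2(1-\theta)$ implies $(1-\theta)^{-1}\leq1+2/(\kappa h)\leq2/h$. The last two follow from the third, since $1-\theta=1-\omega^\kappa\leq\kappa(1-\omega)$ and $\kappa\gamma=(1+\theta)/(1-\theta)$.

\subsection{The Gibbs sampler as a sequence of F\"ollmer processes}

The first lemma collects standard properties of the Schr\"odinger potentials; compare \cite{CP23}. It is proved in Appendix~\ref{pr:pot}.

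\begin{lemma}\label{lem:pot}
There are smooth functions $\varphi_0,\varphi_1$ with $0\preceq\nabla^2\varphi_i\preceq h^{-1}I_d$ such that
\begin{equation}\label{eq:plan}
\frac{\mathrm d\pi_h}{\mathrm d(P\otimes Q)}(x,y)=\exp\Bigl(\frac{\ip xy-\varphi_0(x)-\varphi_1(y)}h\Bigr).
\end{equation}
For $(X,Y)\sim\pi_h$, we have $\nabla\varphi_0(x)=\E[Y\mid X=x]$ and $\nabla\varphi_1(y)=\E[X\mid Y=y]$.
\end{lemma}

We extend $\varphi_n$ to all $n\geq0$ by parity and define
\begin{equation}\label{eq:g}
g_n(z):=\frac{\varphi_n(z)}h+V_n(z)-\frac{|z|^2}{2\theta h}.
\end{equation}
Consider the Markov kernels
\begin{equation}\label{eq:kernel}
p_n(x,\mathrm dz)\propto\exp\Bigl(-g_n(z)-\frac{|z-\theta x|^2}{2\theta h}\Bigr)\dd z.
\end{equation}
By \eqref{eq:plan}, $p_n(x,\cdot)$ is the conditional law under $\pi_h$ of the second coordinate given the first when $n$ is odd. It is the conditional law of the first coordinate given the second when $n$ is even.

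The next lemma is the classical representation of a distribution by its F\"ollmer process, whose drift is a martingale \cite{Fol88,Leh13}. Appendix~\ref{pr:follmer} verifies it in the form needed here.

\begin{lemma}\label{lem:follmer}
Let $\sigma>0$. Let $g$ be a $C^2$ function with $\lambda I_d\preceq\nabla^2g\preceq\lambda'I_d$ for some constants $\lambda'\geq\lambda>-\sigma^{-2}$. There is a measurable function $S$ of $a\in\R^d$ and $(B_t)_{t\leq1}$ such that, for every $a$, the law of $S$ is proportional to $e^{-g}N(a,\sigma^2I_d)$ and
\[
S=a+\sigma B_1-\sigma^2\int_0^1\E_t[\nabla g(S)]\dd t.
\]
\end{lemma}

The Hessian of $g_n$ is bounded and satisfies $\nabla^2g_n\succeq(1-(\theta h)^{-1})I_d$. We can therefore construct a chain as follows. Set $Z_0:=X$. Given $Z_{n-1}$, apply Lemma~\ref{lem:follmer} with $g=g_n$, $\sigma^2=\theta h$, $a=\theta Z_{n-1}$ and the increments of $B$ on $[n-1,n]$, and call the result $Z_n$. Then $Z_n$ is $\cF_n$-measurable, and its conditional law given $\cF_{n-1}$ is $p_n(Z_{n-1},\cdot)$. Thus $(Z_n)$ is the Gibbs sampler of $\pi_h$. In particular, $(Z_0,Z_1)\sim\pi_h$, and the law of $Z_n$ alternates between $P$ and $Q$. With $y_n:=\nabla g_n(Z_n)$, we have
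\begin{equation}\label{eq:forward}
Z_n=\theta Z_{n-1}+\sqrt{\theta h}\,(B_n-B_{n-1})-\theta hA_ny_n.
\end{equation}

Integration by parts and \ref{A} give
\[
d=\E\ip{Z_n}{\nabla V_n(Z_n)}\geq\|Z_n\|_2^2-\sqrt d\,\|Z_n\|_2.
\]
Hence $\|Z_n\|_2\leq2\sqrt d$. By \eqref{eq:par}, $Z:=(Z_n)_{n\geq1}$ belongs to $\cH$, and
\begin{equation}\label{eq:Lambda}
\max\{\|Z\|_\cH^2,\|F(0)\|_\cH^2\}\leq\frac{4d}{1-\omega}\leq\Lambda:=\frac{8\kappa d}h.
\end{equation}
Since $\nabla g_0$ and $\nabla g_1$ are Lipschitz, we also have $\sup_n\|y_n\|_2<\infty$.

We now eliminate the unknown functions $g_n$. For $v\in\cH$, define
\begin{equation}\label{eq:R}
(\cR v)_n:=\theta h\sum_{a=0}^{n-1}\sum_{b=0}^\infty\theta^a(-\theta)^bA_{n-a}v_{n-a+b}.
\end{equation}
For fixed $(a,b)$, the sequence $(1_{\{a<n\}}A_{n-a}v_{n-a+b})_{n\geq1}$ lies in $\cH$ and has norm at most $\omega^{(a-b)/2}\|v\|_\cH$. Since $\theta<\sqrt\omega$, the series converges absolutely and $\cR$ is a bounded linear operator on $\cH$.

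\begin{proposition}[Fixed-point equation]\label{prop:fixed}
We have $Z=G-\cR F(Z)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:pot}, the mean of $p_{n+1}(x,\cdot)$ is $\nabla\varphi_n(x)$. Integrating the gradient of the density in \eqref{eq:kernel}, we therefore get
\[
\theta\int\nabla g_{n+1}(z)\,p_{n+1}(x,\mathrm dz)=\frac{\theta x-\nabla\varphi_n(x)}h.
\]
Add $\nabla g_n(x)=\nabla\varphi_n(x)/h+\nabla V_n(x)-x/(\theta h)$ to both sides. The terms involving $\varphi_n$ cancel, and by \eqref{eq:theta} the right-hand side becomes $F_n(x)$. Taking $x=Z_n$ gives
\begin{equation}\label{eq:backward}
y_n+\theta\E_ny_{n+1}=F_n(Z_n).
\end{equation}
Because $\sup_n\|y_n\|_2<\infty$ and $\theta<1$, iterating this identity yields
\[
y_n=\sum_{b\geq0}(-\theta)^b\E_nF_{n+b}(Z_{n+b})\quad\text{in }L^2.
\]
On the other hand, \eqref{eq:forward} gives $Z_n=G_n-\theta h\sum_{a=0}^{n-1}\theta^aA_{n-a}y_{n-a}$. Substituting the series and using $A_j\E_j=A_j$ proves the claim.
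\end{proof}

Identity \eqref{eq:backward} is a version of Nelson's relation between the forward drift, the backward drift and the score of a diffusion \cite{Nel67}. Here it is applied where two consecutive bridges meet.

\subsection{Bounds for the linear operator}

The absolute values of the coefficients in \eqref{eq:R} sum to nearly $\gamma$ for large $n$, and $\gamma$ diverges as $h\downarrow0$. The next result shows that the norm of $\cR$ on $\cH$ stays bounded nevertheless.

The proof tracks the inner product of two consecutive states, in the spirit of the monotonicity method for forward--backward equations \cite{HP95}. One cross term vanishes because the fluctuation of a martingale drift within a step is orthogonal to the past. Koike \cite[Lemma 4.6]{Koi26} uses this orthogonality to bound the discretization error of diffusion samplers.

\begin{proposition}[Contraction]\label{prop:norm}
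For every $v\in\cH$, we have $\|\cR v\|_\cH\leq(\kappa-\frac12)^{-1}\|v\|_\cH$.
\end{proposition}

\begin{proof}
Put $z:=-\cR v$, $z_0:=0$ and $q_n:=\sum_{b\geq0}(-\theta)^b\E_nv_{n+b}$. By \eqref{eq:R}, for every $n\geq1$,
\begin{equation}\label{eq:system}
z_n=\theta z_{n-1}-\theta hA_nq_n,\qquad v_n=q_n+\theta\E_nq_{n+1}.
\end{equation}
Let $c_n:=\E\ip{z_n}{z_{n+1}}$, so that $c_0=0$. Since $A_{n+1}$ is self-adjoint and fixes $z_n$, the first equation in \eqref{eq:system} gives
\[
c_n=\theta\E|z_n|^2-\theta h\E\ip{z_n}{q_{n+1}}.
\]
The second equation then gives
\[
h\E\ip{z_n}{v_n}=h\E\ip{z_n}{q_n}+\theta\E|z_n|^2-c_n.
\]
Add $\kappa h\E|z_n|^2=(\theta^{-1}-\theta)\E|z_n|^2$ to both sides and use $\theta^{-1}z_n=z_{n-1}-hA_nq_n$. We obtain
\begin{align*}
h\bigl(\kappa\E|z_n|^2+\E\ip{z_n}{v_n}\bigr)
&=\E\ip{z_n}{\theta^{-1}z_n+hq_n}-c_n\\
&=c_{n-1}-c_n+h\E\ip{z_n}{(I-A_n)q_n}.
\end{align*}
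We have $\E\ip{z_{n-1}}{(I-A_n)q_n}=0$, because $A_n$ is self-adjoint and fixes $z_{n-1}$. Hence
\[
\E\ip{z_n}{(I-A_n)q_n}=-\theta h\E\ip{A_nq_n}{(I-A_n)q_n}\leq0,
\]
where the inequality holds because the spectrum of $A_n$ lies in $[0,1]$. Consequently,
\begin{equation}\label{eq:energy}
h\bigl(\kappa\E|z_n|^2+\E\ip{z_n}{v_n}\bigr)\leq c_{n-1}-c_n.
\end{equation}

By the Cauchy--Schwarz inequality, $\sum_{n\geq1}\omega^{n-1}|c_n|\leq\omega^{-1/2}\|z\|_\cH^2<\infty$. We may thus multiply \eqref{eq:energy} by $\omega^{n-1}$ and sum by parts. Using $c_0=0$ and \eqref{eq:par}, we get
\[
h\bigl(\kappa\|z\|_\cH^2+\ip zv_\cH\bigr)\leq-(1-\omega)\sum_{n\geq1}\omega^{n-1}c_n\leq(\omega^{-1/2}-\omega^{1/2})\|z\|_\cH^2\leq\frac h2\|z\|_\cH^2.
\]
Therefore $(\kappa-\frac12)\|z\|_\cH^2\leq-\ip zv_\cH\leq\|z\|_\cH\|v\|_\cH$, as required.
\end{proof}

Next we estimate $\cR$ by a single evaluation of its argument. Let $v_n(x,w)$, $n\geq1$, be Borel functions such that $v_n$ depends on $w$ only through its restriction to $[0,n]$. We identify them with the sequence $v=(v_n(X,B))_{n\geq1}$. With $\zeta=(\alpha,\beta,u,B')$ drawn as in Section~\ref{sec:alg}, independently of $(X,B)$, define
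\[
(\cR^\zeta v)_n(x,w):=\gamma(-1)^\beta v_{n-\alpha+\beta}(x,w\oplus_{n-\alpha-1+u}B')\quad\text{if }\alpha<n,
\]
and $(\cR^\zeta v)_n:=0$ otherwise. Since $n-\alpha-1+u\leq n$, this function again depends on $w$ only through its restriction to $[0,n]$.

\begin{lemma}\label{lem:mc}
If $v\in\cH$, then $\E_\zeta\|\cR^\zeta v\|_\cH^2\leq2\gamma^2\|v\|_\cH^2$ and $\E_\zeta\cR^\zeta v=\cR v$.
\end{lemma}

\begin{proof}
For fixed $t$, the pair $(X,B\oplus_tB')$ has the same law as $(X,B)$. Hence
\[
\E_\zeta\|\cR^\zeta v\|_\cH^2=\gamma^2\E_{\alpha,\beta}\sum_{n>\alpha}\omega^{n-1}\|v_{n-\alpha+\beta}\|_2^2\leq\gamma^2\E[\omega^{\alpha-\beta}]\,\|v\|_\cH^2.
\]
Since $\sqrt\theta\leq\omega<1$,
\[
\E[\omega^{\alpha-\beta}]\leq\E[\omega^{-\beta}]=\frac{1-\theta}{1-\theta/\omega}\leq1+\sqrt\theta\leq2.
\]
This proves the first claim. By independence of Brownian increments, averaging $v_m(X,B\oplus_tB')$ over $B'$ gives $\E_tv_m$. Averaging also over $u$, with $t=n-\alpha-1+u$, gives $A_{n-\alpha}v_m$. Finally, $\gamma\Pr(\alpha=a,\beta=b)=\theta h\,\theta^{a+b}$, so the average over $(\alpha,\beta)$ is \eqref{eq:R}.
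\end{proof}

\subsection{Proof of Theorem \ref{thm:ent}}\label{pr:ent}

The variables $\zeta$ used by $U_k$ and all its recursive calls can be drawn in advance, since their joint law does not depend on $(n,x,w)$. We call this finite collection the \emph{seed}, and write $\E_{\mathrm s}$ for expectation over it. For a fixed seed, $U_k(n,x,w)$ is a Borel function that depends on $w$ only through its restriction to $[0,n]$. We write $U_k$ for the sequence $(U_k(n,X,B))_{n\geq1}$. Then \eqref{eq:alg} reads
\begin{equation}\label{eq:mlp}
U_k=G-\sum_{l=0}^{k-1}\frac1{M^{k-l}}\sum_{i=1}^{M^{k-l}}\cR^{\zeta_{l,i}}\bigl[F(U_l^{l,i})-1_{\{l\geq1\}}F(U_{l-1}^{l,i})\bigr],
\end{equation}
where $U_l^{l,i}$ and $U_{l-1}^{l,i}$ are copies of $U_l$ and $U_{l-1}$. Their seeds and the $\zeta_{l,i}$ are mutually independent.

Let $e_k^2:=\E_{\mathrm s}\|U_k-Z\|_\cH^2$ and $r:=1-1/(2\kappa)\in[3/4,1)$. We show by induction that
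\begin{equation}\label{eq:claim}
e_k^2\leq\Lambda r^k\quad\text{for all }k\geq0.
\end{equation}
The case $k=0$ is \eqref{eq:Lambda}. Let $k\geq1$ and assume the bound for all smaller indices. By Lemma~\ref{lem:mc} and \eqref{eq:lip}, every summand in \eqref{eq:mlp} is a square-integrable random element of $\cH$. Hence
\[
e_k^2=\|\E_{\mathrm s}U_k-Z\|_\cH^2+\E_{\mathrm s}\|U_k-\E_{\mathrm s}U_k\|_\cH^2=:\mathbb I+\mathbb{II}.
\]

We first bound $\mathbb I$. By Lemma~\ref{lem:mc}, the expectation of the sum in \eqref{eq:mlp} telescopes, so that $\E_{\mathrm s}U_k=G-\cR\E_{\mathrm s}F(U_{k-1})$. Propositions~\ref{prop:fixed} and \ref{prop:norm}, Jensen's inequality and \eqref{eq:lip} give
\[
\mathbb I=\bigl\|\cR\E_{\mathrm s}[F(U_{k-1})-F(Z)]\bigr\|_\cH^2\leq\Bigl(\frac{\kappa-1}{\kappa-1/2}\Bigr)^2e_{k-1}^2\leq r^2e_{k-1}^2\leq\Lambda r^{k+1}.
\]

We turn to $\mathbb{II}$. For $1\leq l<k$, the induction hypothesis and $r\geq3/4$ imply
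\[
\E_{\mathrm s}\|F(U_l^{l,i})-F(U_{l-1}^{l,i})\|_\cH^2\leq2\kappa^2(e_l^2+e_{l-1}^2)\leq5\kappa^2\Lambda r^l.
\]
For $l=0$, the bracket in \eqref{eq:mlp} equals $F(0)$, and the same final bound follows from \eqref{eq:Lambda}. The summands are independent, so Lemma~\ref{lem:mc} and \eqref{eq:par} yield
\[
\mathbb{II}\leq10\kappa^2\gamma^2\Lambda\sum_{l=0}^{k-1}\frac{r^l}{M^{k-l}}\leq\frac{160}{h^2}\cdot\frac{\Lambda r^k}{Mr-1}\leq\frac{320}{h^2M}\Lambda r^k\leq\frac{\Lambda r^k}{2\kappa}.
\]
Here we used $Mr-1\geq M/2$ and then $M\geq640\kappa/h^2$. Since $r+1/(2\kappa)=1$, adding the two bounds proves \eqref{eq:claim}.

Now take $Y:=Z_1$, so that $(X,Y)\sim\pi_h$. The first coordinate has weight one in $\|\cdot\|_\cH$. Hence
\[
\E|\hat Y-Y|^2\leq e_K^2\leq\frac{8\kappa d}h\,e^{-K/(2\kappa)}\leq\varepsilon^2d.
\]
The inequality in \eqref{eq:N} follows from $\log(3M)\leq C\log(\kappa/h)$ and $K\leq C\kappa\log(\kappa/(h\varepsilon))$. The remaining assertions are the content of the next lemma, which is proved in Appendix~\ref{pr:cost}.\qed

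\begin{lemma}\label{lem:cost}
With $M$ and $K$ as in Theorem~\ref{thm:ent}, $\hat Y$ can be generated exactly with at most $N=(3M)^K$ gradient evaluations, made in $K$ rounds, and at most $CdN^3$ other operations in expectation.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:map}}\label{pr:map}

We use Caffarelli's contraction theorem \cite{Caf00}, in the form stated in \cite{CP23}: if $\nabla^2V_0\preceq\kappa I_d$ and $\nabla^2V_1\succeq I_d$, then $T$ is $\sqrt\kappa$-Lipschitz.

\begin{lemma}[Regularization error]\label{lem:reg}
If $(X,Y)\sim\pi_h$, then $\E|Y-T(X)|^2\leq2\sqrt\kappa\,hd$.
\end{lemma}

\begin{proof}
The function $\Psi:=\varphi_1+hV_1$ is strongly convex and has a Lipschitz gradient. Given $X=x$, the density of $Y$ is proportional to $\exp((\ip xy-\Psi(y))/h)$. Integration by parts in $y$ gives
\[
\E\ip{Y-T(X)}{\nabla\Psi(Y)-X}=hd.
\]
Rearranging and using convexity, we obtain
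\begin{equation}\label{eq:gap}
\E\ip X{T(X)-Y}=hd+\E\ip{\nabla\Psi(Y)}{T(X)-Y}\leq hd+\E\Psi(T(X))-\E\Psi(Y)=hd,
\end{equation}
because $T(X)$ and $Y$ both have law $Q$.

We convert this into a bound on the distance by a standard argument; see \cite{Gig11}. Write $T=\nabla\psi$ with $\psi$ convex, and let $\psi^*$ be its Legendre transform. Since $T$ is $\sqrt\kappa$-Lipschitz,
\[
\psi(x)+\psi^*(y)-\ip xy\geq\frac{|y-T(x)|^2}{2\sqrt\kappa}\quad\text{for all }x,y\in\R^d,
\]
and the left-hand side vanishes at $y=T(x)$. The variables $\psi(X)$ and $\psi^*(T(X))=\ip X{T(X)}-\psi(X)$ are integrable, since $\psi$ has at most quadratic growth. Moreover, $\E\psi^*(Y)=\E\psi^*(T(X))$. Taking expectations at $(X,Y)$ thus gives
\[
\E|Y-T(X)|^2\leq2\sqrt\kappa\,\E\ip X{T(X)-Y},
\]
and \eqref{eq:gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:map}]
Let $Y$ be given by Theorem~\ref{thm:ent}, so that $\|\hat Y-Y\|_2\leq\varepsilon\sqrt d/2$. By Lemma~\ref{lem:reg} and the choice of $h$, we have $\|Y-T(X)\|_2\leq\varepsilon\sqrt d/2$. The triangle inequality gives the error bound. Both $\log(\kappa/h)$ and $\log(2\kappa/(h\varepsilon))$ are at most $C\log(\kappa/\varepsilon)$, so the cost bounds follow from \eqref{eq:N}.
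\end{proof}

\subsection{Proof of Corollary \ref{cor:dist}}\label{pr:dist}

Write $W:=\W_2(P,Q)$ and $\tilde W:=(J^{-1}\sum_j|X_j-T(X_j)|^2)^{1/2}$. The triangle inequality in $\R^{dJ}$ and Theorem~\ref{thm:map} give $\|\hat W-\tilde W\|_2\leq\varepsilon\sqrt d$.

As a function of $(X_1,\dots,X_J)$, the variable $\tilde W$ is Lipschitz with constant $(1+\sqrt\kappa)/\sqrt J$. The measure $P^{\otimes J}$ is $1$-strongly log-concave, so the Brascamp--Lieb inequality \cite{BL76} gives $\Var\tilde W\leq4\kappa/J$. Since $\E\tilde W^2=W^2$ and $0\leq\E\tilde W\leq W$,
\[
\E(\tilde W-W)^2=2W(W-\E\tilde W)\leq2\bigl(W^2-(\E\tilde W)^2\bigr)=2\Var\tilde W\leq\frac{8\kappa}J\leq\varepsilon^2d.
\]
Adding the two errors proves the corollary.\qed

\appendix
\section{Appendix: Additional proofs}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:pot}}\label{pr:pot}

The quadratic cost is integrable under $P\otimes Q$. Hence the entropic problem has a unique minimizer, and its density has the form \eqref{eq:plan} for some finite measurable functions $\varphi_0,\varphi_1$ \cite[Theorem 4.2]{Nut22}. The first marginal constraint says that
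\[
\varphi_0(x)=h\log\int\exp\Bigl(\frac{\ip xy-\varphi_1(y)}h\Bigr)Q(\mathrm dy)
\]
for almost every $x$. The right-hand side is convex and finite almost everywhere, so it is finite everywhere. We take it as the definition of $\varphi_0$, and do the same for $\varphi_1$. These changes on null sets do not affect the integrals.

A log-Laplace transform that is finite everywhere is smooth. Differentiation gives $\nabla\varphi_0(x)=\E[Y\mid X=x]$ and $\nabla^2\varphi_0(x)=h^{-1}\Cov[Y\mid X=x]$. Since $\varphi_1$ is convex, the conditional law of $Y$ is $1$-strongly log-concave. By the Brascamp--Lieb inequality, its covariance is at most $I_d$. The argument for $\varphi_1$ is the same.\qed

\subsection{Proof of Lemma \ref{lem:follmer}}\label{pr:follmer}

For $t<1$, put $s:=\sigma^2(1-t)$, and let $\nu_{t,z}$ be the probability measure proportional to $e^{-g}N(z,sI_d)$. Define
\[
b(t,z):=\nabla_z\log\int e^{-g}\dd N(z,sI_d)=-\int\nabla g\dd\nu_{t,z},\qquad b(1,z):=-\nabla g(z).
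\]
Then $\nabla_zb(t,z)=s^{-2}\Cov(\nu_{t,z})-s^{-1}I_d$. The potential of $\nu_{t,z}$ has Hessian between $(\lambda+s^{-1})I_d$ and $(\lambda'+s^{-1})I_d$, and $\lambda+s^{-1}>0$. The Brascamp--Lieb and Cram\'er--Rao inequalities therefore give
\[
-\frac{\lambda'}{1+s\lambda'}I_d\preceq\nabla_zb(t,z)\preceq-\frac\lambda{1+s\lambda}I_d.
\]
Both denominators are at least $\min\{1,1+\sigma^2\lambda\}>0$, so $b(t,\cdot)$ is Lipschitz uniformly in $t$. Also, $b(\cdot,0)$ is continuous on $[0,1]$ by dominated convergence. It follows that
\[
\mathrm dS_t=\sigma^2b(t,S_t)\dd t+\sigma\dd B_t,\qquad S_0=a,
\]
has a unique strong solution, which is measurable in $(a,B)$.

By Girsanov's theorem, the law of $(a+\sigma B_t)_{t\leq1}$ reweighted by a density proportional to $e^{-g(a+\sigma B_1)}$ is a weak solution of the same equation. By uniqueness, it is the law of $(S_t)_{t\leq1}$. Thus the conditional law of $S_1$ given $\cF_t$ is $\nu_{t,S_t}$. In particular, $S_1\sim\nu_{0,a}$ and $b(t,S_t)=-\E_t\nabla g(S_1)$. The lemma follows with $S:=S_1$.\qed

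\subsection{Proof of Lemma \ref{lem:cost}}\label{pr:cost}

Let $N_k$ be the largest possible number of calls made during one evaluation of $U_k$, including the initial call. Then $N_0=1$ and, with $N_{-1}:=0$,
\[
N_k\leq1+\sum_{l=0}^{k-1}M^{k-l}(N_l+N_{l-1}).
\]
If $N_l\leq(3M)^l$ for all $l<k$, the right-hand side is at most $1+2M^k\sum_{l<k}3^l\leq(3M)^k$. Hence $N_K\leq N$. Each gradient is evaluated at the value returned by one recursive call, so there are at most $N$ evaluations. The value returned by a call to $U_l$ depends only on gradients at values returned by calls of lower level. The gradients for level $l$ can therefore all be evaluated in round $l+1$, for $l=0,\dots,K-1$.

To simulate the paths, first draw all the triples $(\alpha,\beta,u)$. They determine the index $n$ of every call and all the branching times. Each index is at most $1$ plus a sum of at most $K$ of the variables $\beta$, and $\E\beta\leq2/h$ by \eqref{eq:par}. The largest index $n_*$ thus satisfies $\E n_*\leq N(1+2K/h)$.

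There are at most $N$ paths. They are needed only at the times $0,1,\dots,n_*$ and at the at most $N$ branching times. Sort these times, and generate each path on this grid by copying its parent up to its branching time and then adding independent Gaussian increments. This step and the evaluation of \eqref{eq:FG} and \eqref{eq:alg} take at most $CdN(n_*+N)$ operations. Since $K/h\leq3^KM\leq N$, the expectation is at most $CdN^3$.\qed

{\small
\begin{thebibliography}{99}

\bibitem{Bal26} K.~Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.

\bibitem{BEMN25} S.~Beigi, O.~Etesami, M.~Mahmoody and A.~Najafi. New algorithmic directions in optimal transport and applications for product spaces. In \emph{ISAAC}, 2025. arXiv:2509.21502.

\bibitem{BL76} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

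\bibitem{Bre91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{Caf00} L.~A.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.

\bibitem{CP23} S.~Chewi and A.-A.~Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361:1471--1482, 2023.

\bibitem{CCGT24} A.~Chiarini, G.~Conforti, G.~Greco and L.~Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235, 2024.

\bibitem{CDV24} L.~Chizat, A.~Delalande and T.~Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

\bibitem{Cut13} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.

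\bibitem{DTHD21} V.~De~Bortoli, J.~Thornton, J.~Heng and A.~Doucet. Diffusion Schr\"odinger bridge with applications to score-based generative modeling. In \emph{NeurIPS}, 2021.

\bibitem{DCWY19} R.~Dwivedi, Y.~Chen, M.~J.~Wainwright and B.~Yu. Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.}, 20(183):1--42, 2019.

\bibitem{EHJK21} W.~E, M.~Hutzenthaler, A.~Jentzen and T.~Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ. Equ. Appl.}, 2:80, 2021.

\bibitem{EM12} T.~A.~El~Moselhy and Y.~M.~Marzouk. Bayesian inference with optimal maps. \emph{J. Comput. Phys.}, 231:7815--7850, 2012.

\bibitem{Fol88} H.~F\"ollmer. Random fields and diffusion processes. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XV--XVII}, Lecture Notes in Math. 1362. Springer, 1988.

\bibitem{Gig11} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54:401--409, 2011.

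\bibitem{GJW19} M.~B.~Giles, A.~Jentzen and T.~Welti. Generalised multilevel Picard approximations. arXiv:1911.03188, 2019.

\bibitem{HP95} Y.~Hu and S.~Peng. Solution of forward-backward stochastic differential equations. \emph{Probab. Theory Related Fields}, 103:273--283, 1995.

\bibitem{HR21} J.-C.~H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49:1166--1194, 2021.

\bibitem{HJKNW20} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A.~Nguyen and P.~von~Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc. R. Soc. A}, 476:20190630, 2020.

\bibitem{KRCO23} V.~Khrulkov, G.~Ryzhakov, A.~Chertkov and I.~Oseledets. Understanding DDPM latent codes through optimal transport. In \emph{ICLR}, 2023. arXiv:2202.07477.

\bibitem{Koi26} Y.~Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069, 2026.

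\bibitem{LS22} H.~Lavenant and F.~Santambrogio. The flow map of the Fokker--Planck equation does not provide optimal transport. \emph{Appl. Math. Lett.}, 133:108225, 2022.

\bibitem{Leh13} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:885--899, 2013.

\bibitem{MN19} G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. In \emph{NeurIPS}, 2019.

\bibitem{Nel67} E.~Nelson. \emph{Dynamical Theories of Brownian Motion}. Princeton University Press, 1967.

\bibitem{Nut22} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.

\bibitem{PC19} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 11:355--607, 2019.

\bibitem{RS25} P.~Rigollet and A.~J.~Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 53:61--90, 2025.

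\bibitem{VMRBV21} A.~Vacher, B.~Muzellec, A.~Rudi, F.~Bach and F.-X.~Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. In \emph{COLT}, 2021.

\end{thebibliography}
}

\end{document}
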